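# The Worst-Case Cost of Linear Chart Encoders Is the Cost of Inverting Injective Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A chart autoencoder represents a $d$-dimensional data manifold by several local encoder–decoder pairs. Schonsheck, Mahan, Klock, Cloninger and Lai proposed making the encoders linear, and argued that the decoders pay little for this when the charts have finite distortion. This work determines, up to a polynomial, how much the decoders can pay on smooth, well-conditioned manifolds when the latent dimension is $d$.

From any injective Boolean circuit we construct a smoothly embedded $d$-ball in $\mathbb R^{2d}$ with bounded diameter and with reach bounded below. It has a nonlinear autoencoder of polynomial size, and one coordinate projection embeds it with distortion arbitrarily close to 1. Nevertheless, every accurate chart autoencoder for it with linear encoders into $\mathbb R^d$ yields an inverse of the circuit, however the encoders and the charts are chosen.

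If some injective function with polynomial-size circuits needs exponential size to invert, such autoencoders need size $2^{\Omega(d)}$ at a small constant uniform error. We prove a matching upper bound of $2^{O(d)}$. We also show that, for smooth and well-conditioned charts, linear encoders always have polynomial overhead if and only if all injective circuits have polynomial-size inverses.

## 1 Introduction

High-dimensional data are often modeled as lying on a manifold of lower dimension, and autoencoders are a standard way to find coordinates on it. One coordinate system rarely suffices, so chart autoencoders [17] use several, together with a predictor that selects a chart for each input.

Schonsheck, Mahan, Klock, Cloninger and Lai [18] observed that the two halves of such a model need not be equally complex. They ask only that each encoder be bi-Lipschitz on its chart, a condition they call *finite distortion*. A linear projection can often meet this condition. Their Theorem 4.4 approximates the corresponding decoder to error $\epsilon$ with $O(\epsilon^{-d}\log(1/\epsilon))$ units, and they conclude that simplifying the encoder has little effect on the decoder.

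That bound treats all Lipschitz decoders alike, and it is exponential in $d$. When $d$ is large, the manifolds one can hope to represent are those with much smaller autoencoders. This raises a sharper question. Suppose a manifold has a small autoencoder, and also has a linear chart of small distortion. Does it have a small autoencoder with linear encoders?

Showing that one projection is hard to decode does not answer this question. The designer may choose other linear maps after seeing the manifold, may make them extremely ill-conditioned, and may use many charts. Moreover, the small nonlinear encoder shows that nothing about a point is hidden in its ambient coordinates. A lower bound must hide information from linear maps specifically.

Our main contributions are the following. They concern latent dimension $d$, as in [18], unless stated otherwise.

1. From any injective circuit we build a well-conditioned manifold in $\mathbb R^{2d}$ with a polynomial-size autoencoder and a nearly isometric linear chart. We prove unconditionally that any accurate chart autoencoder for it with linear encoders gives an inverse of the circuit (Theorems 4.1 and 4.2).
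2. If injective circuits can be exponentially hard to invert, linear encoders therefore force size $2^{\Omega(d)}$ at a small constant error. For models with a fixed Lipschitz constant, this persists up to latent dimension $(1+c')d$ for some $c'>0$ (Corollary 4.3).
3. We prove upper bounds for smooth, well-conditioned charts. They show that the exponent has the right order. They also show that superpolynomial overhead occurs exactly when injective circuits are superpolynomially hard to invert (Theorem 4.4 and Corollary 4.5).

**Related Work.** Approximation and estimation bounds for chart autoencoders appear in [17, 18, 13]. Like the approximation theory they build on [21], they scale exponentially with the intrinsic dimension. Random linear maps embed manifolds stably once the latent dimension is large enough [4]. Pottier, Lesueur and Thorin [16] recently noted that a linear encoder loses no expressive power when an injective projection exists and the decoder is sufficiently rich. Our question is how rich the decoder must be.

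Inverting a generative network is hard in the worst case [12, 11]. Pareek and Risteski [15] compare the sizes of encoders and generators. They obtain small encoders for smooth bi-Lipschitz networks that are bijections of $\mathbb R^d$, and they use one-way permutations to rule out small encoders for certain non-invertible generators. In our examples the generator and the encoder are both small, and only linearity of the encoder causes the difficulty.

The closest result is due to Gupta, Jalal, Parulekar, Price and Xun [9]. Assuming one-way functions, they show that posterior sampling from a noisy linear measurement can be intractable, and they obtain exponential bounds under exponential assumptions. Their measurement is one coordinate projection, chosen together with the distribution, and the hidden preimage is written in the remaining coordinates. Our lower bound holds simultaneously for all linear maps into $\mathbb R^d$ and all atlases of such maps, with no measurement noise.

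We borrow three techniques. The two shears in Section 3 follow Bennett's method of computing an output and then erasing the input [5]. The change of measure in Lemma B.2 follows the use of Rényi divergence in lattice cryptography [2]. The shift-and-median device in Lemma A.2 is adapted from [14]. The main new ingredient is an efficiently computable family of tangent planes, most of which mask the hidden information from any given linear map.

## 2 Description of the Problem

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbb B$ for the closed unit ball of $\mathbb R^d$. The letters $C,c$ denote positive absolute constants that may change from line to line. The notation $\mathrm{poly}(\cdot)$ denotes a polynomial with absolute coefficients. The *distortion* of a bi-Lipschitz map is the product of its Lipschitz constant and that of its inverse.

**Networks.** A network is a feed-forward graph of affine and ReLU units with real weights. It has *size* at most $s$ if it has at most $s$ nodes and edges, and its weights and biases are at most $2^s$ in absolute value. Our lower bounds also allow logistic sigmoid units, so the sigmoid that follows the linear encoder in [18] can be counted as part of the decoder.

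**Definition 2.1.** A *linear chart autoencoder* of latent dimension $d$ consists of linear maps $A_i:\mathbb R^D\to\mathbb R^d$ and networks $\Phi_i:\mathbb R^d\to\mathbb R^D$, for $i=1,\dots,N$. Its size is the total size of the networks $\Psi_i=\Phi_i\circ A_i$. Its error at $x$ is
$$\min_i|\Psi_i(x)-x|,$$
and its error on a manifold $\mathcal M$ is the supremum of this quantity over $\mathcal M$.

The minimum provides an optimal chart predictor at no cost. Chart domains are arbitrary, and no bound on distortion is imposed.

**Hardness Assumptions.** The size of a Boolean circuit counts its inputs, outputs and gates. For injective $f:\{0,1\}^k\to\{0,1\}^n$, let $\mathrm{inv}(f)$ be the least size of a circuit that maps $f(b)$ to $b$ for every $b$. Let $\mathrm{Inv}(S)$ be the largest value of $\mathrm{inv}(f)$ over injective $f$ with a circuit of size at most $S$. We consider two hypotheses.

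- **(H1)** $\mathrm{Inv}(S)$ is not bounded by a polynomial in $S$.
- **(H2)** For some $\gamma>0$ and infinitely many $n$, there are injective functions $f_n$ with $n$ output bits, circuits of size $n^{O(1)}$, and $\mathrm{inv}(f_n)\ge2^{\gamma n}$.

Hypothesis (H1) is a circuit version of the worst-case one-way functions of [8]. It follows from the existence of injective one-way functions secure against circuits. Exponentiation on suitable elliptic curves is a standard candidate for (H2).

## 3 Description of the Construction

Fix an injective $f:\{0,1\}^k\to\{0,1\}^n$ with a circuit of size $S$. By padding its output, we assume that $n$ exceeds a large absolute constant. Fix also $\eta,\kappa\in(0,1]$.

A point of the manifold has two blocks of $d$ coordinates. The first block determines the latent variable, but only through $f$. The second block contains a faint copy of the latent variable, added to a nonlinear function of the first block. A nonlinear encoder can subtract that function.

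### 3.1 Description of Components

**Codewords.** There is $\delta_0\in(0,1/2]$ with the following property [10]. For every large $n$ there is a code $\{0,1\}^{2n}\to\{\pm1\}^m$, with $2n\le m\le Cn$, that can be encoded, and decoded from any $\delta_0^2m$ errors, by circuits of size $\mathrm{poly}(n)$.

Put $\rho=5/\delta_0\ge10$, and let $\mathsf c(w)\in\mathbb R^m$ be the codeword of $w$, scaled to have norm $\rho$. A point within distance 5 of $\mathsf c(w)$ has at most $25m/\rho^2=\delta_0^2m$ wrong signs, so decoding its signs returns $w$. In particular, distinct codewords are more than 10 apart. Set $d=2m$.

Fix a smooth, polynomial-time computable function $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[4,\infty)$. In any dimension, write $\chi(u)=\chi_0(|u|^2)$.

**First Block.** For $\omega=(b,r)\in\{0,1\}^k\times\{0,1\}^n$, define the label $\lambda(\omega)=(f(b),r)$. We pad $\omega$ with zeros to length $2n$. Define maps of $\mathbb R^m$ by
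$$\alpha(y)=\sum_\omega\chi\big(y-\mathsf c(\omega)\big)\,\mathsf c(\lambda(\omega)),\qquad \beta(y)=\sum_\omega\chi\big(y-\mathsf c(\lambda(\omega))\big)\,\mathsf c(\omega).$$
Within each sum the terms have disjoint supports, because $\lambda$ is injective. For $z=(z_1,z_2)\in\mathbb R^m\times\mathbb R^m$, let
$$F(z)=\big(z_1-\beta(z_2+\alpha(z_1)),\ z_2+\alpha(z_1)\big).$$

**Mask.** Put $\theta=\kappa^{5/6}$. For a $d\times2d$ matrix $A=(A',A'')$ of rank $d$ and a $d\times d$ matrix $R$, define
$$\Lambda(A,R)=\frac{\det\big(BB^T+\theta^2A''A''^T\big)^{1/2}}{|\det B|},\qquad B=A'+A''R. \tag{1}$$
The numerator is positive, and we set $\Lambda=\infty$ if $B$ is singular. This quantity measures how well $A$ can distinguish a small vertical displacement of the plane $\{(u,Ru)\}$ from motion along it.

**Lemma 3.1.** *There are $d\times d$ matrices $R_r$, for $r\in\{0,1\}^n$, with the following properties.*

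1. *$\|R_r\|\le C$, and a circuit of size $\mathrm{poly}(n)$ computes $\sqrt d\,R_r$ from $r$.*
2. *For every $A$ of rank $d$ and every integer $1\le N\le2^{n/2}$, all but a fraction $1/(4N)$ of the indices $r$ satisfy*
$$\Lambda(A,R_r)<(100N)^2\exp(8d\kappa^{1/3}).$$

*Proof.* See Appendix B.1. ∎

For a string $l=(a,r)\in\{0,1\}^n\times\{0,1\}^n$, put $p_l=(0,\mathsf c(l))\in\mathbb R^d$. Define
$$g(p)=\sum_{l=(a,r)}\chi(p-p_l)\,R_r(p-p_l).$$
The sum runs over all strings $l$, so $g$ does not depend on $f$.

**Encoder and Decoder.** Define
$$\Gamma(z)=\big(F(z),\ \eta\,[\,g(F(z))+\kappa z\,]\big),\qquad E_0(p,v)=\frac{v/\eta-g(p)}{\kappa}.$$
Then $E_0\circ\Gamma$ is the identity. Let $P(z_1,z_2)=(2\rho z_1,z_2)$. The decoder, the encoder and the manifold are
$$G=\Gamma\circ P,\qquad E=P^{-1}\circ E_0,\qquad\mathcal M=G(\mathbb B)\subset\mathbb R^{2d}.$$

### 3.2 Data Generation

Put $z_\omega=(\mathsf c(\omega),0)$. The ball of radius $1/2$ about $z_\omega$ lies in $P(\mathbb B)$. On this ball, $F(z_\omega+u)=p_{\lambda(\omega)}+u$. For $l=(a,r)$ and $u,\zeta\in\mathbb R^d$, write
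$$x_l(u,\zeta)=\big(p_l+u,\ \eta\,[(R_r+\kappa I)u+\zeta]\big).$$
Then $\mathcal M$ contains the flat discs
$$\Gamma(z_\omega+u)=x_{\lambda(\omega)}(u,\kappa z_\omega),\qquad|u|\le1/2. \tag{2}$$
Everything on the right side except the offset $\kappa z_\omega$ can be computed efficiently from $u$ and the label.

Let $\sigma=1/(4\sqrt d)$. We define $\mu$ as the law of the point (2) when $\omega$ is uniform and $u$ is drawn from $\mathcal N(0,\sigma^2I)$ conditioned on $|u|\le1/2$. By Markov's inequality, the conditioning event has probability at least $3/4$.

## 4 Theoretical Analysis

**Low Complexity Autoencoder.** We first record that $\mathcal M$ is geometrically well behaved and easy to autoencode.

**Theorem 4.1.** *The construction has $4n\le d\le Cn$ and satisfies the following.*

1. *$G$ is smooth, and $G$ and its inverse are $C$-Lipschitz. On $2\mathbb B$ we have $|G|\le C$ and $\|D^2G\|\le C$. The reach of $\mathcal M$ is at least $c$.*
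2. *The projection $(p,v)\mapsto p$ has distortion at most $1+C\eta$ on $G(\mathbb R^d)$.*
3. *$E\circ G$ is the identity, and $E$ is $C/(\eta\kappa)$-Lipschitz on $\mathbb R^{2d}$. For every $\delta\in(0,1)$, ReLU networks of size $\mathrm{poly}(S,\log\frac1{\delta\eta\kappa})$ approximate $G$ on $2\mathbb B$, and $E$ on the 1-neighborhood of $\mathcal M$, within $\delta$.*

*Proof.* See Appendix B.2. ∎

In particular, composing the two networks gives a one-chart autoencoder of error $C\delta$.

**Example 1.** Suppose the mask $g$ is omitted. The projection $(p,v)\mapsto p$ is still hard to decode, since decoding $p_{\lambda(\omega)}$ accurately reveals $\omega$. But $(p,v)\mapsto v/(\eta\kappa)$ is now a linear encoder, and its decoder $\Gamma$ is small. So a hard projection does not by itself give a lower bound.

**Decoder Complexity.** With the mask, no choice of linear encoders avoids inverting $f$.

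**Theorem 4.2.** *There is an absolute constant $c_0>0$ with the following property. If $\mathcal M$ has a linear chart autoencoder of latent dimension $d$, size $s$ and error at most $c_0\eta\kappa$, then*
$$\mathrm{inv}(f)\le\exp(Cd\kappa^{1/3})\cdot\mathrm{poly}\Big(s,\,S,\,\log\frac1{\eta\kappa}\Big).$$
*If the error bound holds only with $\mu$-probability at least $1/2$, then a circuit of this size recovers $b$ from $f(b)$ for at least one eighth of all $b$.*

*Proof.* See Appendix B.3. ∎

The inverting circuit replaces the unknown offset in (2) by noise and passes the resulting point through the autoencoder. Lemma 3.1 ensures that the latent code often looks like that of a true data point. When this happens, the decoder supplies the missing offset.

**Corollary 4.3.** *Fix $\eta\in(0,1]$. In each case below there is a sequence of manifolds, with $d\to\infty$, that satisfy Theorem 4.1 with $S=d^{O(1)}$ and have the stated property.*

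1. *Assume (H1), and take $\kappa=d^{-3}$. Linear chart autoencoders of latent dimension $d$ and error $c_0\eta d^{-3}$ cannot have size polynomial in $d$.*
2. *Assume (H2), and take $\kappa$ to be a small enough constant depending on $\gamma$. Linear chart autoencoders of latent dimension $d$ and error $c_0\eta\kappa$ have size $2^{\Omega(d)}$.*
3. *In the setting of part 2, for every $L\ge1$ there is $c'>0$ such that the bound $2^{\Omega(d)}$ also holds for latent dimension up to $(1+c')d$ and error $c_0\eta\kappa/2$, provided every $\Psi_i$ is $L$-Lipschitz.*

*Proof.* See Appendix B.4. ∎

In part 2, the error and the bounds on the reach, the diameter and the Lipschitz constants of $G$ and $E$ are all independent of $d$.

**Matching Upper Bounds.** The next result bounds the cost of decoding any well-conditioned linear chart of a smooth manifold.

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. Let $L\ge2$ and $\epsilon\in(0,1)$. Let $G:2\mathbb B\to\mathbb R^D$ be $C^2$ with $|G|,\|DG\|,\|D^2G\|\le L$. Let $A:\mathbb R^D\to\mathbb R^d$ be linear, with $\|A\|\le L$ and*
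$$|AG(z)-AG(z')|\ge|z-z'|/L\qquad(z,z'\in2\mathbb B).$$
*Suppose a network of size $s$ approximates $G$ on $2\mathbb B$ within $(\epsilon/(dL))^{C_0}$. Then there is a ReLU network $\Phi$ with $|\Phi(Ax)-x|\le\epsilon$ on $G(\mathbb B)$ and size at most*
$$\mathrm{poly}\big(s',\ \min\{L^d,\ \mathrm{Inv}(s')\}\big),\qquad\text{where }s'=\mathrm{poly}\big(s,\log(L/\epsilon)\big).$$

*Proof.* See Appendix B.5. ∎

By Theorem 4.1, our manifolds satisfy these hypotheses with $A$ the coordinate projection and $L$ an absolute constant. The optimal size in Corollary 4.3(2) is therefore $2^{\Theta(d)}$. The second term of the minimum shows that a superpolynomial lower bound in this class cannot rest on anything weaker than (H1).

**Corollary 4.5.** *The following are equivalent.*

1. *$\mathrm{Inv}(S)$ is bounded by a polynomial in $S$.*
2. *Whenever the hypotheses of Theorem 4.4 hold, $A$ has a decoder of error $\epsilon$ and size $\mathrm{poly}(s,\log(L/\epsilon))$.*
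3. *Whenever they hold, $G(\mathbb B)$ has some linear chart autoencoder of latent dimension $d$, error $\epsilon$ and size $\mathrm{poly}(s,L/\epsilon)$.*

*Proof.* See Appendix B.6. ∎

## 5 Conclusion

Finite distortion guarantees that a linear encoder keeps the information needed for reconstruction. It does not guarantee that a small decoder can use this information. For smooth, well-conditioned charts of latent dimension $d$, the worst-case cost of linear encoders is polynomially equivalent to the cost of inverting injective circuits. Under (H2), the exponential dependence on $d$ in the decoder bound of [18] cannot be removed, even for manifolds with polynomial-size autoencoders and nearly isometric linear charts.

Two questions remain open. Our lower bounds concern uniform error or the distribution $\mu$, and we do not know whether they hold for the volume measure. They also reach only slightly beyond latent dimension $d$. It would be interesting to treat latent dimensions that are much larger than $d$ but much smaller than the ambient dimension.

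## A Network Details

Circuits represent real numbers in fixed-point binary.

**Lemma A.1.** *On inputs bounded by $2^q$, a network of size $s$ can be evaluated within $2^{-q}$ by a circuit of size $\mathrm{poly}(s,q)$ that reads $\mathrm{poly}(s,q)$ bits of each input.*

*Proof.* Both activation functions are 1-Lipschitz and polynomial-time computable. Hence all node values, and the factor by which any rounding error is amplified, are at most $2^{\mathrm{poly}(s,q)}$. Round the weights, the inputs and the node values to $\mathrm{poly}(s,q)$ bits. ∎

**Lemma A.2.** *Let $Y\subset[-2^q,2^q]^a$, let $H$ be a vector-valued function on $Y$, and put $h=2^{-q}$. Suppose that, for every $y\in Y$, a circuit of size $T$ maps each point of $h\mathbb Z^a$ within sup-distance $h$ of $y$ to a vector within $\delta$ of $H(y)$. Then a ReLU network of size $\mathrm{poly}(T,a,q)$ approximates $H$ on $Y$ within $2\delta$.*

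*Proof.* Put $w=h/(4a+1)$. The function $(\mathrm{ReLU}(t+w)-\mathrm{ReLU}(t))/w$ equals the indicator of $t\ge0$ outside $(-w,0)$. So $O(q+1)$ successive comparisons extract the binary digits of $\lfloor t/h\rfloor$ exactly, unless $t\in h\mathbb Z+(-w,0)$.

Apply this to every coordinate of each shifted input $y+jw(1,\dots,1)$, for $j=0,\dots,4a$. Each coordinate spoils at most one shift, so at most $a$ shifts are spoiled. Run a copy of the circuit on each shift, using $\mathrm{ReLU}(t+t'-1)$ for AND and $1-t$ for NOT. Every unspoiled copy returns a vector within $\delta$ of $H(y)$.

Output the coordinatewise median, which a sorting network of minima and maxima computes. In each coordinate, at least $2a+1$ copies err by as much as the median, and at least $a+1$ of these are unspoiled. Summing over coordinates, the squared error of the median is at most $(4a+1)\delta^2/(a+1)\le4\delta^2$. ∎

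## B Proofs

### B.1 Proof of Lemma 3.1

We first treat one fixed $A$ and a fully random slope.

**Lemma B.1.** *Let $A$ have rank $d$, and let $R$ have independent entries uniform on $[-d^{-1/2},d^{-1/2}]$. Then*
$$\mathbb E\,\Lambda(A,R)^{1/2}\le\exp(4d\theta^{2/5})=\exp(4d\kappa^{1/3}).$$

*Proof.* On matrices of rank $d$, the function $\Lambda$ is continuous with values in $[1,\infty]$. By Fatou's lemma, we may therefore assume that $A''$ is invertible. Put $H=(A'')^{-1}A'+R$, which is almost surely invertible. Expanding in principal minors and using Jacobi's complementary minor identity gives
$$\Lambda^2=\det\big(I+\theta^2(H^TH)^{-1}\big)=\sum_{U\subset\{1,\dots,d\}}\theta^{2|U|}V_U^{-2}. \tag{3}$$
Here $V_U$ is the volume spanned by all columns of $H$, divided by the volume spanned by the columns outside $U$.

Let $j=|U|$, and order the columns so that those in $U$ come last. Then $V_U=\Delta_j\cdots\Delta_1$, where $\Delta_l$ is the distance of column $d-l+1$ from the span of the preceding $d-l$ columns.

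Ball's theorem [3] states that a section of the unit cube of codimension $l$ has volume at most $2^{l/2}$. It covers affine sections too, since central sections are largest by Brunn's theorem. Thus the orthogonal projection of a column of $H$ onto any fixed $l$-dimensional subspace has density at most $(d/2)^{l/2}$.

The unit ball of $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$. Conditionally on the preceding columns, we obtain
$$\Pr(\Delta_l\le t)\le\min\big\{1,(3t\sqrt{d/l})^l\big\}\le3t\sqrt{d/l}.$$
The conditional expectation of $\Delta_l^{-1/2}$ is therefore at most $2\sqrt3\,(d/l)^{1/4}$. Taking these expectations in turn gives
$$\mathbb E\,V_U^{-1/2}\le(2\sqrt3)^j(d^j/j!)^{1/4}.$$

Take fourth roots in (3), using subadditivity and $\binom dj\le d^j/j!$. This gives
$$\mathbb E\,\Lambda^{1/2}\le\sum_j\Big(\frac{d^j}{j!}\Big)^{5/4}\big(2\sqrt{3\theta}\big)^j\le\Big(\sum_j\frac{\big(d\,(2\sqrt{3\theta})^{4/5}\big)^j}{j!}\Big)^{5/4}\le\exp(4d\theta^{2/5}).\qquad∎$$

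We now pass to one efficiently computable family that works for all $A$.

*Discretization.* For $A$ of rank $d$ and $T>0$, the condition $\Lambda(A,R)\ge T$ is the polynomial inequality
$$\det\big(BB^T+\theta^2A''A''^T\big)-T^2(\det B)^2\ge0. \tag{4}$$
Put $T_N=(100N)^2\exp(8d\kappa^{1/3})$. By Lemma B.1 and Markov's inequality, (4) with $T=T_N$ has probability at most $1/(100N)$.

Divide $[-d^{-1/2},d^{-1/2}]$ into $2^n$ equal intervals. Let $\mathcal R$ be the set of matrices whose entries are midpoints of these intervals. As a condition on one entry of $R$, (4) defines a union of at most $2d+1$ intervals. Replacing the continuous entries by discrete ones, one at a time, thus changes its probability by at most $d^2(2d+1)2^{-n}$ in total.

For large $n$ and $N\le2^{n/2}$, this change is at most $1/(100N)$. Hence the set
$$\mathcal R(A,N)=\{R\in\mathcal R:\Lambda(A,R)\ge T_N\}$$
has density at most $1/(50N)$ in $\mathcal R$.

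*Counting the sets.* We use Warren's theorem [20] in the form given in [7]. It states that $M\ge\nu$ real polynomials of degree at most $\ell$ in $\nu$ variables realize at most $(8e\ell M/\nu)^\nu$ sign vectors in $\{-,0,+\}^M$.

Regard (4) as a family of $|\mathcal R|=2^{nd^2}$ polynomials of degree at most $2d+2$ in the $2d^2+1$ variables $(A,T)$. It follows that there are at most $2^{t_0}$ distinct sets $\mathcal R(A,N)$, where $t_0=\mathrm{poly}(n)$.

*Limited independence.* Put $t=t_0+n$. Identify $\mathcal R$, through the binary indices of its entries, with the field of $2^{nd^2}$ elements. Embed $\{0,1\}^n$ in this field. Let $R_r$ be the value at $r$ of a uniformly random polynomial of degree less than $t$. The matrices $R_r$ are then uniform and $t$-wise independent. For every choice of the polynomial, a circuit of size $\mathrm{poly}(n)$ computes $\sqrt d\,R_r$.

Fix $N$ and one set $\mathcal R(A,N)$. Put $a=\lceil2^n/(4N)\rceil$, which is at least $t$ for large $n$. Counting $t$-subsets of indices, the probability that at least $a$ indices have $R_r\in\mathcal R(A,N)$ is at most
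$$\binom{2^n}{t}(50N)^{-t}\Big/\binom at\le\Big(\frac{e\,2^n}{50Na}\Big)^t\le2^{-t}.$$
A union bound over the sets and over $N$ shows that property 2 fails with probability at most $2^{-n/2}$.

Finally, each $R_r$ has independent centered entries bounded by $d^{-1/2}$. For a suitable $C$, this implies $\Pr(\|R_r\|>C)\le2e^{-d}$ [19, Theorem 4.4.5]. Since $d\ge4n$, we have $2^{-n/2}+2^{n+1}e^{-d}<1$. Some polynomial therefore gives both properties. ∎

### B.2 Proof of Theorem 4.1

*Geometry.* The gradient and Hessian of $\chi$ are bounded independently of the dimension. The sums defining $\alpha$, $\beta$ and $g$ have disjointly supported terms. So these maps and their first two derivatives are bounded by $C$.

The map $F$ is the composition of the shears
$$(z_1,z_2)\mapsto(z_1,z_2+\alpha(z_1)),\qquad(z_1,z_2)\mapsto(z_1-\beta(z_2),z_2).$$
It is therefore a diffeomorphism of $\mathbb R^d$, both $F$ and $F^{-1}$ are $C$-Lipschitz, and $\|D^2F\|\le C$. The stated bounds on $G$ and $E$ follow from their formulas.

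The set $G(\mathbb R^d)$ is the graph of the $C\eta$-Lipschitz map $p\mapsto\eta[g(p)+\kappa F^{-1}(p)]$. This proves part 2.

By Federer's criterion [6, Theorem 4.18], a closed set has reach at least $\tau$ if, for all its points $x$ and $x'$, the vector $x'-x$ is within $|x'-x|^2/(2\tau)$ of the tangent cone at $x$. Let $z,z'\in\mathbb B$. By convexity, $DG(z)(z'-z)$ lies in the tangent cone of $\mathcal M$ at $G(z)$. Also
$$|G(z')-G(z)-DG(z)(z'-z)|\le C|z'-z|^2\le C|G(z')-G(z)|^2.$$
So the reach is at least $c$.

*Computation.* To evaluate $g(p)$, decode the signs of the last $m$ coordinates of $p$ and compute the corresponding term. No other term can be nonzero. Thus $g$, and with it $E_0$, can be evaluated everywhere by circuits of size polynomial in $n$, $\log\frac1{\eta\kappa}$ and the number of bits.

In the same way, decoding $z_1$ identifies the only $\omega$ that can contribute to $\alpha(z_1)$. One evaluation of $f$ then gives that term.

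We claim that when $|z_2|\le3$, only this same $\omega$ can contribute to $\beta(z_2+\alpha(z_1))$. Suppose that $\omega'$ contributes. Then
$$|\alpha(z_1)-\mathsf c(\lambda(\omega'))|<5.$$
In particular $\alpha(z_1)\neq0$, so $\alpha(z_1)=t\,\mathsf c(\lambda(\omega))$ with $0<t\le1$. Comparing norms gives $t\rho>\rho-5$, and hence $|\alpha(z_1)-\mathsf c(\lambda(\omega))|<5$. The two codewords are less than 10 apart, so they coincide. Since $\lambda$ is injective, $\omega'=\omega$.

Consequently, on the slab $|z_2|\le3$, the map $\Gamma$ can be evaluated by circuits of size polynomial in $S$ and the number of bits. This slab contains a neighborhood of $P(2\mathbb B)$. Since $G$ and $E$ are Lipschitz, Lemma A.2 converts these circuits into the required networks. ∎

### B.3 Proof of Theorem 4.2

The following lemma allows us to replace a fixed offset by noise.

**Lemma B.2.** *Let $X$ be a $d\times d$ matrix and let $\zeta\in\mathbb R^d$. Let $u,\xi$ be independent with law $\mathcal N(0,\sigma^2I)$. For every Borel set $W$,*
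$$\Pr(u+X\zeta\in W)^2\le\det(I+\theta^2XX^T)^{1/2}\,\exp\Big(\frac{|\zeta|^2}{\theta^2\sigma^2}\Big)\,\Pr(u+\theta X\xi\in W).$$

*Proof.* Put $\Sigma=I+\theta^2XX^T$ and $a=X\zeta$. Let $\varphi_1$ and $\varphi_0$ be the densities of $u+a$ and $u+\theta X\xi$. By Cauchy–Schwarz, it suffices to bound
$$\int\frac{\varphi_1^2}{\varphi_0}=(\det\Sigma)^{1/2}\,\mathbb E\exp\Big(\frac{(u+a)^T\Sigma^{-1}(u+a)-|u|^2}{2\sigma^2}\Big).$$
Since $\Sigma^{-1}\preceq I$, the expectation is at most
$$\mathbb E\exp\Big(\frac{2u^T\Sigma^{-1}a+a^T\Sigma^{-1}a}{2\sigma^2}\Big)=\exp\Big(\frac{|\Sigma^{-1}a|^2+a^T\Sigma^{-1}a}{2\sigma^2}\Big)\le\exp\Big(\frac{a^T\Sigma^{-1}a}{\sigma^2}\Big).$$
The singular value decomposition gives $X^T\Sigma^{-1}X\preceq\theta^{-2}I$, which completes the proof. ∎

Choose $c_0$ so that $\epsilon=c_0\eta\kappa$ satisfies $\epsilon\,\mathrm{Lip}(E_0)\le1/2$. Let the autoencoder have $N\le s$ charts. If $N>2^{n/2}$, a lookup table inverts $f$ with size $\mathrm{poly}(s)$. So assume that $N\le2^{n/2}$.

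*Step 1: choosing a slope.* For each $i$, choose a $d\times2d$ matrix $\tilde A_i=(\tilde A_i',\tilde A_i'')$ of rank $d$ whose row space contains that of $A_i$. Then $\Psi_i(x)$ depends only on $\tilde A_ix$. The matrix
$$\hat A_i=(\hat A_i',\hat A_i'')=(\tilde A_i'+\eta\kappa\tilde A_i'',\ \eta\tilde A_i'')$$
also has rank $d$. By Lemma 3.1, at least three quarters of the indices $r$ satisfy
$$\Lambda(\hat A_i,R_r)<(100N)^2\exp(8d\kappa^{1/3})\quad\text{for all }i. \tag{5}$$

For a given $r$, call $b$ *served* if the error is at most $\epsilon$ with probability at least $1/8$ under $\mu$ conditioned on $\omega=(b,r)$.

Under the uniform error hypothesis, fix any $r$ satisfying (5). Every $b$ is then served. Under the weaker hypothesis, some $r$ satisfying (5) has conditional success probability at least $1/4$, and we fix that $r$. At least one eighth of all $b$ are then served. In both cases it suffices to invert $f$ on the served inputs.

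*Step 2: an offset looks like motion along the disc.* Put $B_i=\hat A_i'+\hat A_i''R_r$, which is invertible by (5). Put $X_i=B_i^{-1}\hat A_i''$. For $l=(a,r)$ we have
$$\tilde A_i\,x_l(u,\zeta)=\tilde A_i'p_l+B_i(u+X_i\zeta).$$
Therefore, for all $u,\zeta\in\mathbb R^d$,
$$\Psi_i\big(x_l(u,\zeta)\big)=\Psi_i\big(x_l(u+X_i\zeta,0)\big). \tag{6}$$
Moreover, (1) gives $\det(I+\theta^2X_iX_i^T)^{1/2}=\Lambda(\hat A_i,R_r)$.

*Step 3: replacing the offset by noise.* Let $b$ be served, and put $\omega=(b,r)$ and $l=\lambda(\omega)$. Define
$$W_i=\big\{w\in\mathbb R^d:\ |E_0(\Psi_i(x_l(w,0)))-z_\omega|\le1\big\}.$$
Suppose that $|u|\le1/2$ and that chart $i$ reconstructs the point (2) within $\epsilon$. Applying $E_0$ to the reconstruction gives a point within $1/2$ of $z_\omega+u$. By (6), it follows that $u+X_i\kappa z_\omega\in W_i$.

Now let $u,\xi$ be unconditioned Gaussians as in Lemma B.2. Since $b$ is served and $\Pr(|u|\le1/2)\ge3/4$, some $i$ satisfies
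$$\Pr(u+X_i\kappa z_\omega\in W_i)\ge\frac1{16N}.$$
Also $|\kappa z_\omega|^2/(\theta\sigma)^2=16\rho^2d\kappa^{1/3}$. Lemma B.2, together with (5) and (6), gives
$$\Pr\Big(\big|E_0(\Psi_i(x_l(u,\theta\xi)))-z_\omega\big|\le1\Big)\ge q:=cN^{-4}\exp(-Cd\kappa^{1/3}). \tag{7}$$
The point $x_l(u,\theta\xi)$ can be computed from $f(b)$, $r$, $u$ and $\xi$ without knowing $b$.

*Step 4: the circuit.* We fix the randomness as in [1]. Draw $T=\lceil(n+1)/q\rceil$ independent pairs $(u_t,\xi_t)$. The probability that, for some served $b$, no pair achieves the event in (7) is at most $2^ne^{-n-1}<1/2$. By Markov's inequality, the probability that some pair has $|u_t|^2+|\xi_t|^2>T$ is at most $1/8$. Fix pairs for which neither happens.

On input $a\in\{0,1\}^n$, the circuit sets $l=(a,r)$. For each $i$ and $t$, it evaluates $E_0(\Psi_i(x_l(u_t,\theta\xi_t)))$ within distance 1. It decodes the signs of the first $m$ coordinates to obtain a candidate $b'$. Finally, it outputs a candidate with $f(b')=a$, if there is one.

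If $a=f(b)$ with $b$ served, one of the evaluated points lies within distance 2 of $z_\omega$. That point decodes to $\omega$, so $b$ is a candidate. By injectivity, no other candidate passes the test.

By Lemma A.1 and Appendix B.2, the circuit has size $NT\cdot\mathrm{poly}(s,S,\log T,\log\frac1{\eta\kappa})$. This is the claimed bound. ∎

### B.4 Proof of Corollary 4.3

For part 1, take a sequence of functions witnessing (H1), and pad their outputs with zeros so that $S=O(n)$. With $\kappa=d^{-3}$, Theorem 4.2 gives $\mathrm{inv}(f)\le\mathrm{poly}(s,d,\log\frac1\eta)$. So $s$ is not polynomially bounded.

For part 2, recall that $d\le Cn$. Choose $\kappa$ so small that $\exp(Cd\kappa^{1/3})\le2^{\gamma n/2}$. Theorem 4.2 then gives $2^{\gamma n/2}\le\mathrm{poly}(s,S,\log\frac1{\eta\kappa})$. Hence $s\ge2^{c_1d}$ for large $d$, where $c_1>0$ depends on $\gamma$.

For part 3, put $\epsilon=c_0\eta\kappa/2$ and let the latent dimension be $d+j$. Split the row space of $A_i$ orthogonally as $V_i\oplus V_i'$, with $\dim V_i\le d$ and $\dim V_i'\le j$. Write $\Pi$ for orthogonal projection. The set $\Pi_{V_i'}\mathcal M$ lies in a ball of radius $C$, so it has an $(\epsilon/L)$-net of at most $(CL/\epsilon)^j$ points $w$. Replace chart $i$ by the charts
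$$x\mapsto\Psi_i(\Pi_{V_i}x+w).$$
They form a linear chart autoencoder of latent dimension $d$, error at most $2\epsilon$ and size at most $(CL/\epsilon)^js\cdot\mathrm{poly}(d)$. Apply part 2, choosing $c'$ so that $(CL/\epsilon)^{c'}\le2^{c_1/2}$. ∎

### B.5 Proof of Theorem 4.4

Put $H=AG$, $K=\lceil L^2\rceil$ and $r_0=1/(24K^2)$. Then $\|DH\|,\|D^2H\|\le K$, and $H^{-1}$ is $K$-Lipschitz on its domain. Choose a power of two $h$ with $r_0/2<h\sqrt d\le r_0$. Let $d'$ be the least power of two exceeding $d$.

Let $\delta$ be a power of two between $2L(\epsilon/(dL))^{C_0}$ and twice that number. If $C_0$ is large enough, then
$$4\delta\le Kh^2,\qquad20K\delta\le3r_0,\qquad17K^3\delta<\frac h{2d'},\qquad24K^4\delta\le\epsilon. \tag{8}$$
By Lemma A.1, circuits of size $\mathrm{poly}(s,\log(L/\epsilon))$ compute approximations $\tilde G$ and $\tilde H$ that are within $\delta$ of $G$ and $H$ on $2\mathbb B$.

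By Lemma A.2, it suffices to build a circuit for the following task. Given a fixed-point vector $p$ with $|p-H(z^*)|\le\delta$ for some $z^*\in\mathbb B$, it must output $G(z^*)$ within $\epsilon/2$.

Call $w\in2\mathbb B$ *valid* for $p$ if $|\tilde H(w)-p|\le9K^2\delta$. For any $p$, two valid points are within $20K^3\delta$ of each other. When $z^*$ exists, a valid $w$ is within $11K^3\delta$ of it, and (8) gives $|\tilde G(w)-G(z^*)|\le\epsilon/2$. So it is enough to find a valid point.

*A local solver.* Given $p$ and a starting point $z$ with $|z|\le3/2$, form the matrix $J$ with columns $(\tilde H(z+he_i)-\tilde H(z))/h$. Starting at $z$, perform $O(\log(1/\delta))$ steps of
$$w\leftarrow w-J^{-1}(\tilde H(w)-p),$$
rounding each result within $\delta$. Call the outcome $w(p,z)$, and report failure if an iterate leaves $2\mathbb B$. This is a circuit of size $\mathrm{poly}(s,\log(L/\epsilon))$.

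By (8),
$$\|J-DH(z)\|\le\sqrt d\,(Kh/2+2\delta/h)\le Kr_0.$$
The least singular value of $DH(z)$ is at least $1/K$, so $\|J^{-1}\|\le2K$.

Suppose that $|z-z^*|\le r_0$. On the ball of radius $r_0$ about $z^*$ we have $\|J-DH\|\le3Kr_0$, and hence $\|I-J^{-1}DH\|\le1/4$. One step therefore changes an error $e\le r_0$ into an error at most $e/4+5K\delta$. By (8), the iterates stay in this ball. After the stated number of steps,
$$|w(p,z)-z^*|\le7K\delta.$$
The residual is then at most $7K^2\delta+2\delta$, so $w(p,z)$ is valid.

*Exhaustive search.* Run the solver from every $z\in h\mathbb Z^d$ with $|z|\le3/2$, and keep a valid outcome. One of these points is within $r_0$ of $z^*$. By comparison of volumes, there are at most $(C/r_0)^d\le L^{Cd}$ of them. This proves the bound with $L^d$.

*Search by inversion.* For $j\in\{0,\dots,d'-1\}$ and $\nu\in\mathbb Z^d$, put
$$z(j,\nu)=h\nu+\frac{jh}{d'}(1,\dots,1).$$
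Say that $(p,j,\nu)$ is *accepted* if $z=z(j,\nu)$ has $|z|\le3/2$, the point $w(p,z)$ is valid for $p$, and
$$|w(p,z)-z|_\infty<h/2-10K^3\delta.$$
If $(p,j,\nu)$ and $(p,j,\nu')$ are both accepted, their valid points are within $20K^3\delta$ of each other. Then $h|\nu-\nu'|_\infty<h$, so $\nu=\nu'$.

Use fixed-length binary encodings in which each value has one representation. The function
$$\Theta(p,j,\nu)=\begin{cases}(0,p,j,0)&\text{if }(p,j,\nu)\text{ is accepted},\\(1,p,j,\nu)&\text{otherwise}\end{cases}$$
is then injective on all inputs. It has a circuit of size $s'=\mathrm{poly}(s,\log(L/\epsilon))$, and so an inverting circuit of size at most $\mathrm{Inv}(s')$.

Now suppose that $z^*$ exists. For each $j$, tile $\mathbb R^d$ by the cubes of side $h$ centered at the points $z(j,\nu)$. Each coordinate of $z^*$ is at distance less than $h/(2d')$ from a wall for at most one $j$. Since $d'>d$, some pair $(j,\nu)$ satisfies
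$$|z^*-z(j,\nu)|_\infty\le h/2-h/(2d').$$
The analysis of the solver and (8) show that this triple $(p,j,\nu)$ is accepted.

Apply the inverting circuit to $(0,p,j,0)$ for each $j$, run the solver from each resulting starting point, and keep a valid outcome. This proves the bound with $\mathrm{Inv}(s')$. ∎

### B.6 Proof of Corollary 4.5

Theorem 4.4 shows that 1 implies 2, and 2 clearly implies 3.

Assume 3, and let $f$ be injective with a circuit of size $S$. Construct $\mathcal M$ with $\eta=1$ and $\kappa=d^{-3}$. By Theorem 4.1, the hypotheses of Theorem 4.4 hold with $L=C$, $\epsilon=c_0d^{-3}$ and $s=\mathrm{poly}(S)$. So $\mathcal M$ has a linear chart autoencoder of latent dimension $d$, error $\epsilon$ and size $\mathrm{poly}(S)$. Theorem 4.2 gives $\mathrm{inv}(f)\le\mathrm{poly}(S)$, which is statement 1. ∎
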